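\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Corr}{\mathsf{Corr}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\ex}{\mathrm{ex}}

\title{Fractional Moments and the Complexity of Estimating\\ a Planted Dense Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of about $n^\gamma$ vertices is hidden in a random graph of average degree $d$, and each hidden vertex receives on average $a$ extra neighbors inside the set. Two thresholds have been proposed for recovering the set efficiently: $a^2/d=1/e$, which comes from belief propagation, and the ``log-density'' threshold $a=d^\gamma$. We show that both come from one equation, which also gives the complexity of the problem throughout the hard phase. Let $L$ be the likelihood ratio between the limiting neighborhoods of a planted and an unplanted vertex. For fixed $a>1$ and $d$ with $a^2/d<1/e$, let $\kappa_*\in(1,2)$ solve $d\,(a/d)^\kappa\,\EE[L^\kappa]=1$, and put $\delta_*=1-(1-\gamma)\kappa_*$. We prove that polynomials of degree $n^{\delta_*-\eps}$ have vanishing correlation with the hidden set. We also give a recovery algorithm that runs in time $\exp(n^{\delta_*+\eps})$ if $\delta_*\ge0$, and in polynomial time if $\delta_*<0$. For $\gamma<1/2$ this produces a new sharp phase transition, strictly below both earlier thresholds. We obtain matching exponents for polynomially growing degrees as well. The lower bounds come from a new dual certificate in the framework of Sohn and Wein (2025), whose norm is governed by a fractional moment in place of the second moment.
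\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Locating a small, unusually well connected group of vertices in a large network is a basic problem of high-dimensional statistics. It is also the average-case version of densest $k$-subgraph. We study it in the standard random model.

\begin{itemize}
\item {\bf Planted Dense Subgraph}: Let $\theta\in\{0,1\}^n$ have i.i.d.\ $\mathrm{Ber}(\rho)$ entries, and call $S=\{i:\theta_i=1\}$ the planted set. Given $\theta$, each pair of vertices is independently an edge of the observed graph $Y$, with probability $p_1$ if both vertices are planted and $p_0<p_1$ otherwise. The task is to estimate $\theta$ from $Y$.
\end{itemize}

\noindent We describe an instance by its planted size, ambient degree and extra planted degree,
\[ k:=n\rho,\qquad d:=np_0,\qquad a:=k(p_1-p_0). \]
These parameters are known to the algorithm. Our main interest is in $k=n^\gamma$ for a constant $\gamma\in(0,1)$, with $n\to\infty$.

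In much of the parameter space, exhaustive search finds a constant fraction of $S$ but no efficient algorithm is known. A common way to study such a gap is to measure the best error attainable by a polynomial of degree $D$ in the entries of $Y$~\cite{SW22},
\[ \MMSE_{\le D}:=\inf_{\deg f\le D}\EE[(f(Y)-\theta_1)^2]. \]
Degree $n^\delta$ is taken as a proxy for running time $\exp(n^{\delta\pm o(1)})$~\cite{Hop18}. This correspondence is a heuristic, and~\cite{Wei25} surveys its successes and its exceptions. It suggests two questions. Where is the boundary of the easy phase? Beyond that boundary, what is the exponent $\delta$?

Two partial answers are known. The first comes from belief propagation, whose threshold for a small planted set and large degree is $a^2/d=1/e$~\cite{Mon15,HWX18}. Sohn and Wein~\cite{SW25} proved that below this line, polynomials fail up to degree of order $n\rho^2d/a^2$. When $a$ and $d$ are bounded this degree is $n^{2\gamma-1}$, so it gives no hardness for $\gamma\le1/2$. The second answer is the log-density threshold $a=d^\gamma$ of Bhaskara, Charikar, Chlamt\'a\v{c}, Feige and Vijayaraghavan~\cite{BCCFV10}, which is the better one for $\gamma<1/2$. Fu and Sohn~\cite{FS26} proved a matching low-degree bound for estimation, at the level of exponents of $n$.

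This paper answers both questions below the $1/e$ line. The main points are as follows.

\begin{enumerate}
\item We find the exponent $\delta$, by proving a degree lower bound and giving an algorithm whose running time matches it. The critical degree is $n\rho^{\kappa_*}$ for a number $\kappa_*\in(1,2)$ that varies with $a$ and $d$. In the regimes we consider, it exceeds the bound of~\cite{SW25} by a polynomial factor.

\item At bounded degree and $\gamma<1/2$, we find a sharp threshold for polynomial time. It is strictly smaller than both $\sqrt{d/e}$ and $d^\gamma$, so neither earlier prediction is exact in this regime.

\item The sharp thresholds of~\cite{SW25} occur where a second moment diverges. Ours depends on a moment of non-integer order, and the relevant $\chi^2$ quantity is finite on both sides of it. We give a way to build dual certificates that detect such thresholds.
\end{enumerate}

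\subsection{Our Contributions}

We illustrate the results with $a$ and $d$ fixed. The neighborhood of an unplanted vertex converges to a Galton--Watson tree with $\mathrm{Poi}(d)$ offspring. The neighborhood of a planted vertex converges to a tree in which every planted vertex has $\mathrm{Poi}(a)$ additional planted children. If $a^2/d<1/e$, the second law has a density $L$ with respect to the first, and $\EE[L^2]<e$.

\begin{theorem}[See Theorem~\ref{thm:bounded}]
Fix $\gamma\in(0,1)$, $a>1$ and $d$ with $a^2/d<1/e$. Let $\kappa_*$ be the unique solution in $(1,2)$ of
\begin{equation}\label{eq:main}
d\left(\frac ad\right)^{\kappa}\EE[L^\kappa]=1,
\end{equation}
and let $\delta_*=1-(1-\gamma)\kappa_*$. For $\delta<\delta_*$ we have $\MMSE_{\le n^\delta}=(1-o(1))\rho$, which is the error of a constant estimator. For nonnegative $\delta>\delta_*$, weak recovery is possible in time $n^{O(n^\delta)}$.
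\end{theorem}

Both earlier thresholds can be read from~\eqref{eq:main}. With $\kappa=2$ it reduces to $a^2/d=1/e$. The polynomial-time boundary $\delta_*=0$ corresponds to $\kappa=1/(1-\gamma)$, and there the equation becomes $a=d^\gamma$ if we ignore the factor $\EE[L^\kappa]$.

As an example, take $d=1000$ and $a=10$. Then $\EE[L^2]<1.12$, and the bounds $1<\EE[L^\kappa]\le\EE[L^2]^{\kappa-1}$ give $1.5<\kappa_*<1.52$. A planted set of size $n^{1/3}$ can be found in polynomial time. For size $n^{1/2}$ the exponent $\delta_*$ lies between $0.24$ and $0.25$, while the bound of~\cite{SW25} rules out only constant degree.

When $a$ and $d$ grow polynomially, the factor $\EE[L^\kappa]$ does not affect exponents. The same statement then holds with $\kappa_*=\log d/\log(d/a)$, provided $p_1/p_0$ also grows polynomially (Theorem~\ref{thm:poly}).

\subsection{Proof Techniques}

\subsubsection{Overview of the Proof Strategy}

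We follow the duality approach of~\cite{SW25}, in which one looks for a random variable of small norm that has the same inner products with low-degree polynomials as $\theta_1$. It is convenient to decouple the constraints. Let $P_e=\EE[Y_e\mid\theta]$, and for a graph $\alpha$ on $[n]$ let $P^\alpha=\prod_{e\in\alpha}P_e$ and $Y^\alpha=\prod_{e\in\alpha}Y_e$. Define
\[ \Corr_{\le D}:=\sup_{\deg f\le D}\frac{\EE[f(Y)\theta_1]}{\sqrt{\rho\,\EE[f(Y)^2]}},\qquad\text{so that}\qquad \MMSE_{\le D}=\rho\,(1-\Corr_{\le D}^2). \]

\begin{proposition}\label{prop:dual}
Suppose that for each graph $\alpha$ we have a function $v_\alpha(\theta)$ with
\begin{equation}\label{eq:constraint}
\EE[P^\alpha v_\alpha]=\EE[P^\alpha\theta_1].
\end{equation}
Let $u_\beta=\sum_{\alpha\subseteq\beta}(-1)^{|\beta\setminus\alpha|}v_\alpha$. Then
\[ \rho\cdot\Corr_{\le D}^2\le(1-p_1)^{-D}\sum_{|\beta|\le D}\EE[P^\beta u_\beta^2]. \]
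\end{proposition}

\begin{proof}
Put $U=\sum_{|\beta|\le D}u_\beta\prod_{e\in\beta}\frac{Y_e-P_e}{1-P_e}$. For $|\alpha|\le D$ we have $\EE[Y^\alpha U\mid\theta]=P^\alpha\sum_{\beta\subseteq\alpha}u_\beta=P^\alpha v_\alpha$. Hence $\EE[fU]=\EE[f\theta_1]$ whenever $\deg f\le D$, and Cauchy--Schwarz gives $\rho\,\Corr_{\le D}^2\le\EE[U^2]$. Given $\theta$, the summands of $U$ are orthogonal, and the factor of an edge $e$ has variance $P_e/(1-P_e)$.
\end{proof}

Condition~\eqref{eq:constraint} says that, given that the edges of $\alpha$ are present, $v_\alpha$ redistributes the probability mass of the event $\{\theta_1=1\}$. The certificate of~\cite{SW25} does this by unplanting the whole cluster of vertex~1. A cluster with posterior odds $w$ then costs $w^2$. Leaving the cluster in place would cost $w$. If we can make the better choice for every part of the cluster, the cost is
\[ \min\{w,w^2\}\le w^\kappa\qquad\text{for every }\kappa\in[1,2]. \]
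When $w^\kappa$ is summed over subgraphs, each edge of a long path contributes the left side of~\eqref{eq:main}, and each independent cycle contributes at most $O(D/(n\rho^\kappa))$. This explains the form of the result.

Two obstacles must be overcome. First, the choices for different subgraphs have to be consistent, so that the alternating sums $u_\beta$ lose only a constant factor per cycle. A loss of $D^{0.01}$ per cycle would already give the wrong exponent. We use a closure operation to select the ``anchored'' vertices, which stay planted. Second, the odds of a path depend on the trees hanging from it, including their unplanted edges. A rule that sees only the planted subgraph therefore misses the factor $\EE[L^\kappa]$. We attach an auxiliary random tree to every vertex, and design $v_\alpha$ so that adding a leaf to $\alpha$ is the same as adding a child to an auxiliary tree. The Poisson chaos expansion then sums over all hanging trees with no loss.

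Several ingredients have precedents. Conditioning away dense planted subgraphs is used in~\cite{DMW25} for testing and in~\cite{FS26} for estimation. Certificates with function-valued coefficients, whose tree terms come from message passing, appear in~\cite{FJSW26} for the spiked Wigner model; see also~\cite{Li26}. Our closure is a weighted relative of the closure under rigid extensions of Shelah and Spencer~\cite{SS88}.

\subsubsection{Notation}

We identify a graph on $[n]$ with its edge set. Thus $|\alpha|$ is the number of edges, and $V(\alpha)$ is the set of their endpoints. For $I\subseteq[n]$ we write $\theta^I=\prod_{i\in I}\theta_i$. Throughout,
\[ t:=\frac ad,\qquad b:=\frac{p_1-p_0}{p_0}=\frac t\rho,\qquad\text{so that}\qquad P_{ij}=p_0(1+b\,\theta_i\theta_j),\quad dt^2=\frac{a^2}{d}. \]
The \emph{shape} of a rooted tree with vertex labels is the tree with its labels erased.

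\section{Main Results}

\subsection{Correlation and Weak Recovery}

Our lower bounds show $\Corr_{\le D}=o(1)$. We say that an algorithm achieves \emph{weak recovery} if, for some constant $c>0$ and all large $n$, it outputs with probability at least $0.99$ a set $\hat S$ with
\[ |\hat S\cap S|\ge c\,\max\{|\hat S|,|S|\}. \]
In other words, the indicator of $\hat S$ has constant correlation with $\theta$. Our proofs allow $0.99$ to be replaced by any constant less than one.

\subsection{Bounded Degree}

\begin{definition}[Fractional moment function]\label{def:phi}
Let $\TT_0$ be the law of a Galton--Watson tree with $\mathrm{Poi}(d)$ offspring and no planted vertices. Let $\TT_1$ be the law of a tree whose root is planted and has $\mathrm{Poi}(a)$ subtrees of law $\TT_1$ and $\mathrm{Poi}(d)$ subtrees of law $\TT_0$. Define functions of the shape by
\[ L_0=1,\qquad L_{R+1}=e^{-a}\prod_{j}(1+tL_{R,j}), \]
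where $j$ runs over the children of the root and $L_{R,j}$ is evaluated on the subtree at $j$. By the formula for the density of one Poisson process with respect to another, $L_R$ is the likelihood ratio of the depth-$R$ shapes under $\TT_1$ and $\TT_0$. For $\kappa\ge1$ set
\[ \Phi(\kappa):=d\,t^\kappa\sup_R\EE_{\TT_0}[L_R^\kappa],\qquad \kappa_*:=\inf\{\kappa\ge1:\Phi(\kappa)\le1\},\qquad \delta_*:=1-(1-\gamma)\kappa_*, \]
with $\inf\emptyset=\infty$.
\end{definition}

The sequence $L_R$ is a martingale under $\TT_0$, and $\EE[L_{R+1}^2]=\exp(dt^2\,\EE[L_R^2])$. Suppose $a^2/d<1/e$. Then $L_R$ converges in $L^2$ to a limit $L$ with $\EE[L^2]<e$, so $\Phi(2)<1$. Also $\Phi(1)=a$, and $\Phi$ is continuous and log-convex on $[1,2]$. If $a>1$, it follows that $\kappa_*$ is the unique root of~\eqref{eq:main} in $(1,2)$, and that $\Phi<1$ on $(\kappa_*,2]$.

\begin{theorem}\label{thm:bounded}
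Fix $\gamma\in(0,1)$, $a>1$ and $d>0$, and let $\rho=n^{\gamma-1}$.
\begin{enumerate}
\item[(a)] (Lower Bound) Suppose $a^2/d<1/e$. For each $\kappa\in(\kappa_*,2]$ there is a constant $c>0$ such that, for all large $n$,
\[ \Corr_{\le D}^2\le14\,\rho^{\kappa-1}\qquad\text{whenever}\qquad D\le c\,n\rho^\kappa. \]
In particular, $\Corr_{\le n^\delta}=o(1)$ for every $\delta<\delta_*$.
\item[(b)] (Upper Bound) For every nonnegative $\delta>\delta_*$, there is an algorithm that achieves weak recovery in time $n^{O(n^\delta)}$. In particular, polynomial time suffices if $\delta_*<0$.
\end{enumerate}
\end{theorem}

Once $d$ exceeds an absolute constant, the theorem locates the boundary of the easy phase for every size of the planted set.

\begin{corollary}\label{cor:threshold}
Fix $d\ge e^5$ and $\gamma\in(0,1)$, and let $\kappa=\min\{2,1/(1-\gamma)\}$. Let $a_*$ be the supremum of those $a$ for which $\Phi(\kappa)<1$.
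\begin{enumerate}
\item[(a)] If $1<a<a_*$, then $\Corr_{\le n^\delta}=o(1)$ for some $\delta>0$.
\item[(b)] If $a>a_*$, then weak recovery is possible in polynomial time.
\end{enumerate}
For $\gamma\ge1/2$ we have $a_*=\sqrt{d/e}$. For $\gamma<1/2$ we have $(d/e)^\gamma\le a_*<\min\{d^\gamma,\sqrt{d/e}\}$.
\end{corollary}

\paragraph{Discussion.}
The constant $1/e$ appears in the work of Deshpande and Montanari on planted clique~\cite{DM15}. Montanari~\cite{Mon15} studied one community of linear size at bounded degree, and obtained $1/e$ as the threshold of local algorithms in a limit of small $\rho$ and large $d$. Hajek, Wu and Xu~\cite{HWX18} proved this threshold for local algorithms when $k=n^{1-o(1)}$ and $p_1/p_0$ is bounded. The recursion for $L_R$ and the computation of its second moment come from these works. Below the $1/e$ line the neighborhood of a vertex carries a bounded amount of information about its label, so our algorithm has to be non-local.

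The exponent $1/(1-\gamma)$ has a counterpart in the block model with $n^\chi$ communities, $\chi>1/2$. There Chin, Mossel, Sohn and Wein~\cite{CMSW25} found that the square in the Kesten--Stigum bound is replaced by the power $1/\chi$; see also~\cite{CGV25}. In that model neighborhoods are uninformative, so there is no analogue of $\EE[L^\kappa]$.

We note what is not proved. Part (a) of Theorem~\ref{thm:bounded} concerns polynomials, while part (b) concerns running time; we do not construct a polynomial of degree $n^{\delta_*+\eps}$ that succeeds. For $d<e^5$ and $a^2/d\ge1/e$ we have only the algorithm. Finally, we do not decide whether polynomial time suffices exactly at $a=a_*$.

\subsection{Growing Degree}

If we give up a constant factor in the signal strength, the lower bound holds at every density, with no asymptotics.

\begin{theorem}\label{thm:nonasymp}
There is a universal constant $c>0$ with the following property. Suppose $\rho\le1/2$, $p_1\ge2p_0$ and $a\le d$. If $\kappa\in[1,2]$ satisfies $d\,(a/d)^\kappa\le1/12$, then
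\[ \Corr_{\le D}^2\le14\,\rho^{\kappa-1}\qquad\text{whenever}\qquad D\le c\,n\rho^\kappa. \]
\end{theorem}

\begin{theorem}\label{thm:poly}
Let $\rho=n^{\gamma-1}$, $d=n^\mu$ and $a=n^\nu$, for constants satisfying $0<\nu<\min\{\gamma,\mu/2\}$ and $\mu-\nu<1-\gamma$. Put
\[ \delta_*:=1-(1-\gamma)\,\frac{\mu}{\mu-\nu}. \]
\begin{enumerate}
\item[(a)] (Lower Bound) $\Corr_{\le n^\delta}=o(1)$ for every $\delta<\delta_*$.
\item[(b)] (Upper Bound) For every nonnegative $\delta>\delta_*$, weak recovery is possible in time $n^{O(n^\delta)}$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
The condition $\nu<\mu/2$ says that $a^2/d\to0$, and the condition $\mu-\nu<1-\gamma$ says that $p_1/p_0$ grows polynomially. The sign of $\delta_*$ changes at the log-density boundary $\nu=\gamma\mu$. The location of this boundary is not new: see~\cite{BCCFV10} for the algorithm,~\cite{DMW25} for low-degree testing and~\cite{FS26} for low-degree estimation. To our knowledge, the exponent on the hard side had not been determined.

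The bound of~\cite{SW25} has exponent $2\gamma-1+\mu-2\nu$. Ours is larger by
\[ (\mu-2\nu)\left(\frac{1-\gamma}{\mu-\nu}-1\right)>0. \]
The two agree in the limit where $p_1/p_0$ is constant, which is the regime in which~\cite{SW25} expected their bound to be optimal.

The algorithm in part (b) is the caterpillar algorithm of~\cite{BCCFV10} with each leaf replaced by a set of vertices. That paper also uses this device to obtain a subexponential tradeoff, and we include an analysis in order to get the exact exponent. Guessing a polynomial number of planted coordinates is likewise the basis of the subexponential algorithms for sparse PCA in~\cite{DKWB24}.

\subsection*{Organization}

Section~\ref{sec:cert} constructs the certificate. Section~\ref{sec:lower} bounds its norm and proves all the lower bounds. Section~\ref{sec:upper} contains the algorithms and the proof of Corollary~\ref{cor:threshold}.

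\section{The Dual Certificate}\label{sec:cert}

In this section and the next we assume, for some $\zeta\in[1/2,1)$, that
\begin{equation}\label{eq:standing}
\rho\le1/2,\qquad \rho\le t\le1,\qquad dt^2\le\zeta(1-\rho)/e.
\end{equation}

\subsection{Auxiliary Trees}

An \emph{auxiliary tree} $\omega$ is a random rooted tree with labels in $\{0,1\}$. Its root label is $\mathrm{Ber}(\rho)$. A vertex with label $\vartheta$ has $\mathrm{Poi}(d)$ children with independent $\mathrm{Ber}(\rho)$ labels, and $\mathrm{Poi}(a\vartheta)$ further children with label~1. Let $\PP$ denote the law of $\omega$. Equivalently, the subtrees below a vertex with label $\vartheta$ form a Poisson process with intensity
\begin{equation}\label{eq:intensity}
np_0(1+b\,\vartheta\vartheta')\,\PP(\mathrm d\omega'),
\end{equation}
where $\vartheta'$ is the root label of $\omega'$. Writing $\vartheta$ for the root label of $\omega$, define
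\[ \Lambda^{(0)}=1,\qquad \Lambda^{(R+1)}=\frac{1-\vartheta}{1-\rho}\,e^{-a}\prod_j\bigl(1+t\Lambda^{(R)}_j\bigr), \]
with the product over the children of the root.

\begin{lemma}\label{lem:Lambda}
The sequence $\Lambda^{(R)}$ converges almost surely and in $L^2$ to a limit $\Lambda\ge0$ with $\vartheta\Lambda=0$. Moreover:
\begin{enumerate}
\item[(a)] $\EE[\Lambda^2]\le6$, $\ dt^2\,\EE[\Lambda^2]\le\zeta$, and $\EE[(\Lambda-\Lambda^{(R)})^2]\le6\zeta^R$.
\item[(b)] If $g\ge0$ is a function of the shape of $\omega$ up to a finite depth, then $\EE[g\,\rho\Lambda]=\EE[g\,\vartheta]$.
\item[(c)] Attaching a tree $\omega'$ as a new child of the root multiplies $\Lambda$ by $1+t\Lambda(\omega')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal F_R$ be generated by the shape up to depth $R$ and the labels up to depth $R-1$. We have $\EE[\Lambda^{(1)}]=1$, and the subtrees below a root with label $0$ are i.i.d.\ with law $\PP$. By induction, $\Lambda^{(R)}$ is an $\mathcal F_R$-martingale. Its second moments satisfy $x_{R+1}=F(x_R)$, where $F(x)=\exp(dt^2x)/(1-\rho)$. By~\eqref{eq:standing} they increase to a limit $x_\infty\le e/(1-\rho)\le6$. Since $F$ is convex and $F'(x_\infty)=dt^2x_\infty\le\zeta$, we get $x_\infty-x_R\le6\zeta^R$. This proves convergence and (a). Part (c) follows from the recursion.

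For (b), let $\PP_0$ and $\PP_1$ be the laws of $\omega$ given $\vartheta=0$ and $\vartheta=1$. Let $\ell_R$ be the density of $\PP_1$ with respect to $\PP$ on depth-$R$ shapes. We claim that $\ell_R$ is the conditional expectation of $\Lambda^{(R)}$ given that shape. This is clear for $R=0$. The subtrees below the root form a Poisson process with intensity $d\,\PP$ under $\PP_0$, and with intensity $d\,\PP+a\,\PP_1$ under $\PP_1$. So for a function $g$ of the depth-$(R+1)$ shape,
\[ \EE_{\PP_1}[g]=\EE_{\PP_0}\Bigl[g\,e^{-a}\prod_j(1+t\ell_{R,j})\Bigr]=\EE[g\,\Lambda^{(R+1)}], \]
where the second step is the induction hypothesis. This proves the claim, and (b) follows from the martingale property.
\end{proof}

Give each vertex $i\in[n]$ an independent auxiliary tree $\omega_i$ with root label $\theta_i$, and write $\Lambda_i=\Lambda(\omega_i)$. For a graph $\alpha$, let $G_\alpha$ be the unlabeled graph obtained from $\alpha$ by identifying each $i$ with the root of $\omega_i$.

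\subsection{``Heavy'' and ``Light'' Pieces}

The construction depends on a \emph{weighting scheme}. This consists of a number $\tau\in[\rho,1]$, integers $h\ge1$ and $R\ge0$, and a symmetric function $\varphi$ of $h$ shapes of depth $R$, taking values in $[\varphi_0,1]$ for some $\varphi_0>0$. On a first reading one may take $\tau=t$, $R=0$ and $\varphi\equiv1$, which is all that Theorem~\ref{thm:nonasymp} needs.

\begin{definition}[Pieces and weights]
A \emph{piece} is a pair $(Q,J)$, where $J\subseteq[n]$ and $Q$ is a set of edges that each meet $J$. We call $J$ the \emph{interior}, $\bd(Q,J)=V(Q)\setminus J$ the \emph{boundary}, and $\ex(Q,J)=|Q|-|J|$ the \emph{excess}. The \emph{restriction} to $J'\subseteq J$ is the piece $(Q_{J'},J')$, where $Q_{J'}$ is the set of edges of $Q$ that meet $J'$.

A \emph{window} is a path in $Q$ on $h$ interior vertices, all of degree two in $Q$. Suppose $Q\subseteq\alpha$. For each vertex $i$ of a window, form the tree of non-backtracking walks in $G_\alpha$ that start at $i$, have length at most $R$, and do not begin with an edge of $Q$. The \emph{factor} of the window is the value of $\varphi$ on these $h$ trees. The \emph{weight} of the piece is
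\[ w_\alpha(Q,J):=\rho^{-\ex(Q,J)}\,\tau^{|Q|}\prod_{\text{windows}}(\text{factor}). \]
\end{definition}

\noindent Each vertex lies in at most $h$ windows. Weights depend on the auxiliary trees only through their depth-$R$ shapes.

\begin{definition}[Heavy, anchored, light]
Fix $\alpha$. All pieces below have their edges in $\alpha$.
\begin{itemize}
\item A piece is \emph{heavy} if every interior vertex has degree at least two in it, and every restriction has weight at least one.
\item For $F\subseteq\alpha$, the \emph{anchored set} $\Anc_\alpha(F)$ is the smallest set $Z\subseteq[n]$ with the following property: if $(Q,J)$ is heavy, $Q\subseteq F$ and $\bd(Q,J)\subseteq Z$, then $J\subseteq Z$.
\item A piece $(Q,J)$ is a \emph{sub-piece} of $(T,I)$ if $Q\subseteq T$, $J\subseteq I$ and $\bd(Q,J)\cap I=\emptyset$. The piece $(T,I)$ is \emph{light} if it has no heavy sub-piece with nonempty interior.
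\item A piece $(T,I)$ is \emph{rooted} if $1\in I$ and the edges of $T$ inside $I$ connect $I$.
\end{itemize}
\end{definition}

\noindent Every restriction of a heavy piece is heavy. The set $\Anc_\alpha(F)$ can be built from the empty set by adding the interiors of heavy pieces one at a time. In particular it is increasing in $F$, and each of its vertices has degree at least two in $F$.

If $1\notin\Anc_\alpha(F)$, the \emph{root piece} of $F$ is $(F_I,I)$, where $I$ is the component of vertex~1 after the anchored vertices are deleted from $F$.

\begin{lemma}\label{lem:split}
Let $(T,I)$ be a rooted piece, and let $F'\subseteq\alpha$ have no edge meeting $I$. Then $(T,I)$ is the root piece of $F=T\cup F'$ if and only if it is light and $\bd(T,I)\subseteq\Anc_\alpha(F')$.
\end{lemma}

\begin{proof}
Suppose it is the root piece. Then $Z=\Anc_\alpha(F)$ contains $\bd(T,I)$ and avoids $I$. A heavy sub-piece has its boundary in $Z$, so its interior lies in $Z\cap I=\emptyset$. Thus $(T,I)$ is light. The pieces used to build $Z$ have all their vertices in $Z$, so they use no edge of $T$. Hence $Z=\Anc_\alpha(F')$.

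Conversely, let $Z'=\Anc_\alpha(F')$, which avoids $I$. Let $(Q,J)$ be heavy, with $Q\subseteq F$ and boundary in $Z'$. Its restriction to $J\cap I$ is a heavy sub-piece of $(T,I)$, so $J\cap I=\emptyset$. Then $Q\subseteq F'$, and so $J\subseteq Z'$. This shows $\Anc_\alpha(F)=Z'$. Since $Z'$ contains $\bd(T,I)$, the root piece is $(T,I)$.
\end{proof}

\subsection{Constructing $v$}

Give each pair $e$ an independent mark $\eta_e\sim\mathrm{Ber}(b/(1+b))$. The \emph{active} edges of $\alpha$ are $F_\alpha=\{ij\in\alpha:\theta_i\theta_j\eta_{ij}=1\}$. Define
\begin{equation}\label{eq:V}
\mathcal V_\alpha:=\one\{1\in\Anc_\alpha(F_\alpha)\}+\sum_{\substack{(T,I)\text{ rooted and light}\\ T\subseteq\alpha}}b^{|T|}\Bigl(\prod_{i\in I}\rho\Lambda_i\Bigr)\,\one\{\bd(T,I)\subseteq\Anc_\alpha(F_\alpha)\},
\end{equation}
and set $v_\alpha:=\EE[\mathcal V_\alpha\mid\theta]$.

\begin{lemma}
The functions $v_\alpha$ satisfy~\eqref{eq:constraint}.
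\end{lemma}

\begin{proof}
Averaging over the marks, one edge at a time, gives for any function $\psi$
\begin{equation}\label{eq:marks}
P^\alpha\,\EE_\eta[\psi(F_\alpha)]=p_0^{|\alpha|}\sum_{F\subseteq\alpha}b^{|F|}\,\theta^{V(F)}\,\psi(F).
\end{equation}
Taking $\psi\equiv1$ shows that $\EE[P^\alpha\theta_1]=p_0^{|\alpha|}\,\EE\sum_Fb^{|F|}\theta^{V(F)\cup\{1\}}$. By~\eqref{eq:marks}, the terms with $1\in\Anc_\alpha(F)$ match the first term of~\eqref{eq:V}. Group the other terms by their root piece. By Lemma~\ref{lem:split}, they add up to
\[ p_0^{|\alpha|}\sum_{(T,I)\text{ rooted}}\ \ \sum_{F':\,V(F')\cap I=\emptyset}b^{|T|+|F'|}\,\EE\Bigl[\theta^I\theta^{V(F')}\,\one\{(T,I)\text{ light},\ \bd(T,I)\subseteq\Anc_\alpha(F')\}\Bigr]. \]
Here we used that $\bd(T,I)\subseteq V(F')$ when the indicator is nonzero. The indicator depends only on depth-$R$ shapes, and the trees $\omega_i$ are independent. So Lemma~\ref{lem:Lambda}(b) lets us replace $\theta_i$ by $\rho\Lambda_i$ for each $i\in I$. After this we may drop the restriction on $F'$, because $\theta_i\Lambda_i=0$. By~\eqref{eq:marks}, the result matches the second term of~\eqref{eq:V}.
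\end{proof}

\begin{lemma}\label{lem:graft}
\begin{enumerate}
\item[(a)] $\mathcal V_\alpha$ is unchanged if we delete the components of $\alpha$ that do not contain vertex~1.
\item[(b)] Let $j\ne1$ be a leaf of $\alpha$ with neighbor $i$. Then $\mathcal V_\alpha$ is unchanged if we delete the edge $ij$ and attach $\omega_j$ as a new child of the root of $\omega_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The restriction of a heavy piece to one component is heavy, and its weight is computed inside that component. This gives (a).

The operation in (b) does not change the component of $i$ in $G_\alpha$, so it does not change any weights. The leaf $j$ is never interior to a heavy piece. It is therefore never anchored, and the anchored set does not change. A rooted piece that contributes to~\eqref{eq:V} and contains $ij$ must have $i,j\in I$. It is light exactly when the piece obtained by deleting $j$ is light. So for each piece without $ij$ that has $i\in I$, the option of adding $ij$ multiplies its term by $1+b\rho\Lambda_j=1+t\Lambda_j$. By Lemma~\ref{lem:Lambda}(c), this is the effect of attaching $\omega_j$ to $\omega_i$.
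\end{proof}

\subsection{Removing the Trees}

We use the Fock space isometry for Poisson processes~\cite[Theorem~1.1]{LP11}. Let $\Pi$ be a Poisson process with intensity $\lambda$, let $\Delta(\Pi)$ be square integrable, and put $\mathsf D_x\Delta(\Pi)=\Delta(\Pi+\delta_x)-\Delta(\Pi)$. Then
\begin{equation}\label{eq:fock}
\EE[\Delta(\Pi)^2]=\sum_{j\ge0}\frac1{j!}\int\bigl(\EE[\mathsf D_{x_1}\cdots\mathsf D_{x_j}\Delta(\Pi)]\bigr)^2\,\lambda(\mathrm dx_1)\cdots\lambda(\mathrm dx_j).
\end{equation}

For $W\subseteq[n]$, a \emph{$W$-forest} is a forest $F$ on $[n]$ in which every component with an edge contains exactly one vertex of $W$. For $F'\subseteq F$ and $i\in W$, let $\omega_i^{F'}$ be the component of $i$ in $F'$, rooted at $i$, with the auxiliary trees of all its vertices attached.

\begin{lemma}\label{lem:bessel}
Let $\Delta$ be a square integrable function of $(\omega_i)_{i\in W}$. For a $W$-forest $F$, put
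\[ \hat\Delta_F:=\EE\Bigl[\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\Delta\bigl((\omega_i^{F'})_{i\in W}\bigr)\Bigm|\theta\Bigr]. \]
Then $\sum_F\EE[P^F\hat\Delta_F^2\mid\theta_W]\le\EE[\Delta^2\mid\theta_W]$.
\end{lemma}

\begin{proof}
We prove the bound for forests of depth at most $z$, by induction on $z$, for all $W$ and $\Delta$. For $z=0$ it is Jensen's inequality.

Condition on $\theta_W$. The subtrees below the roots of $(\omega_i)_{i\in W}$, each tagged with its parent, form a Poisson process with the intensity~\eqref{eq:intensity}. The first layer $F_1$ of a forest consists of a set $W'$ of $j$ vertices and a parent in $W$ for each of them. Apply to $\Delta$ the $j$ operators $\mathsf D$ that attach the trees $(\omega_i)_{i\in W'}$ to their parents, and average over $(\omega_i)_{i\in W}$. Call the result $\Delta'$; it is a function of $(\omega_i)_{i\in W'}$.

We have $\hat\Delta_F=\widehat{\Delta'}_{F\setminus F_1}$. By induction, the forests with first layer $F_1$ contribute at most $\EE[P^{F_1}(\Delta')^2\mid\theta_W]$. There are at most $n^j/j!$ choices of $W'$. Summing over these and over the parents gives at most the $j$th term of~\eqref{eq:fock}.
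\end{proof}

A \emph{core} is a connected graph containing vertex~1 in which every other vertex has degree at least two. We allow the empty core, with vertex set $\{1\}$. For a core $\Gamma$, define
\[ \Delta_\Gamma:=\sum_{\alpha\subseteq\Gamma}(-1)^{|\Gamma\setminus\alpha|}\,\mathcal V_\alpha. \]
By Lemma~\ref{lem:graft}(a), $u_\beta=0$ unless $\beta$ is empty or is connected and contains vertex~1. Such a $\beta$ is uniquely the union of a core $\Gamma$ and a $V(\Gamma)$-forest $F$. By Lemma~\ref{lem:graft}, $u_\beta=\hat\Delta_F$ for $\Delta=\EE_\eta[\Delta_\Gamma]$. Proposition~\ref{prop:dual} and Lemma~\ref{lem:bessel} now give
\begin{equation}\label{eq:cores}
\rho\cdot\Corr_{\le D}^2\le(1-p_1)^{-D}\sum_{\text{cores }\Gamma:\ |\Gamma|\le D}\EE[P^\Gamma\Delta_\Gamma^2].
\end{equation}

\section{Lower Bounds}\label{sec:lower}

We reduce the sum in~\eqref{eq:cores} to two estimates for a single path. For $\ell\ge1$, let $\omega_1,\dots,\omega_{\ell-1}$ be independent auxiliary trees, and let $\varphi_\ell=\prod_{j=1}^{\ell-h}\varphi(\omega_j,\dots,\omega_{j+h-1})$. Fix $\kappa\in[1,2]$ and put
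\[ S_1(\ell):=\bigl(kp_1\tau^{\kappa-1}\bigr)^\ell\,\EE\Bigl[\varphi_\ell^{\kappa-1}\prod_{j<\ell}\Lambda_j\Bigr],\qquad
S_2(\ell):=\bigl(dt^2\tau^{\kappa-2}\bigr)^\ell\,\EE\Bigl[\varphi_\ell^{\kappa-2}\prod_{j<\ell}\Lambda_j^2\Bigr]. \]
The first will be the cost of a path that stays planted, and the second the cost of a path that is unplanted.

\begin{proposition}\label{prop:general}
Assume~\eqref{eq:standing}, and suppose $S_1(\ell),S_2(\ell)\le A\zeta^\ell$ for all $\ell\ge1$. Then $\Corr_{\le D}^2\le14\rho^{\kappa-1}$ for all $D\le c\,n\rho^\kappa$. The constant $c>0$ depends only on $A,\zeta,h,R,\varphi_0$ and $(1+d)^R$.
\end{proposition}

\noindent In the proof, $C$ denotes a constant with the same dependence, which may change from line to line.

\subsection{Upper Bound for One Core}

Fix a nonempty core $\Gamma$. Its \emph{branch vertices} are vertex~1 and the vertices of degree at least three. They cut $\Gamma$ into \emph{lines}. A line is a path, possibly closed, whose ends are branch vertices and whose inner vertices are not. Suppose there are $q$ branch vertices and $m$ lines, and let
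\[ r:=|\Gamma|-|V(\Gamma)|+1=m-q+1\ge1. \]
Counting degrees gives $2m\ge3(q-1)+1$. Hence $q\le2r$ and $q\le m\le3r$.

\begin{lemma}\label{lem:core}
$\EE[P^\Gamma\Delta_\Gamma^2]\le C^m\,\zeta^{|\Gamma|}\,n^{-|\Gamma|}\,\rho^{-\kappa(r-1)}$.
\end{lemma}

\begin{proof}
In Steps 1--3 we fix the labels, trees and marks, and $\alpha$ ranges over subsets of $\Gamma$. Call a window \emph{plain} if it contains no branch vertex. The factor of a plain window is computed from the trees $\omega_i$ of its own vertices, so it does not depend on $\alpha$. Let $\bar w$ be the weight in which only plain windows are counted. Let $q(J)$ be the number of branch vertices in $J$. Then
\begin{equation}\label{eq:plain}
\varphi_0^{\,h\,q(J)}\,\bar w(Q,J)\le w_\alpha(Q,J)\le\bar w(Q,J).
\end{equation}

\emph{Step 1: The anchored part has large weight.}
Say that a piece $(Q,J)$ \emph{fires} for $\alpha$ if it is heavy for $\alpha$, $Q\subseteq F_\alpha$, and its boundary lies in $\Anc_\alpha(F_\alpha)$. Let $B$ be the union of the edge sets of all pieces that fire for some $\alpha$. Every vertex of $B$ is planted and is interior to some piece that fires. So $B$ has minimum degree at least two, and it is a union of lines. We claim that
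\begin{equation}\label{eq:B}
W_B:=\bar w(B,V(B))\ge1.
\end{equation}

List the pieces that fire, so that the boundary of each lies in the union of the earlier interiors. This can be done one $\alpha$ at a time. Restrict each piece to those interior vertices that have not appeared earlier. The interiors of the restrictions partition $V(B)$, and their edge sets are disjoint. Each restriction has $\bar w\ge1$, by heaviness and~\eqref{eq:plain}.

The first piece whose interior contains an inner vertex of a given line contains all the inner vertices of that line in its interior. Therefore every plain window of $B$ is a window of exactly one restriction. It follows that $W_B$ is the product of the weights $\bar w$ of the restrictions, times a factor $\tau/\rho\ge1$ for each edge of $B$ that none of them contains. This proves~\eqref{eq:B}.

\emph{Step 2: Light pieces have small weight.}
Let $(T,I)$ be light for some $\alpha$. We claim that every sub-piece $(Q,J)$ satisfies
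\begin{equation}\label{eq:light}
\bar w(Q,J)\le\varphi_0^{-h\,q(J)}.
\end{equation}
We induct on $|J|$; the case $J=\emptyset$ is trivial. Since $(Q,J)$ is not heavy, there is a nonempty $J'\subseteq J$ with $w_\alpha(Q_{J'},J')\le1$. (If some $j\in J$ has degree at most one, take $J'=\{j\}$, whose weight is $\rho$ or $\tau$.) The remainder $(Q\setminus Q_{J'},J\setminus J')$ is again a sub-piece.

The numbers of edges and of interior vertices add over these two parts. The plain windows of the two parts are distinct plain windows of $(Q,J)$, and all factors are at most one. Thus
\[ \bar w(Q,J)\le\bar w(Q_{J'},J')\cdot\bar w(Q\setminus Q_{J'},J\setminus J'). \]
Bound the first factor by~\eqref{eq:plain} and the second by induction.

\emph{Step 3: The alternating sum.}
For $T\subseteq\alpha$, let $\chi_{T,I}(\alpha)$ be the indicator that $(T,I)$ is light for $\alpha$ and $\bd(T,I)\subseteq\Anc_\alpha(F_\alpha)$. Treat the first term of~\eqref{eq:V} as the case $T=I=\emptyset$, with $\chi(\alpha)=\one\{1\in\Anc_\alpha(F_\alpha)\}$. Then
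\begin{equation}\label{eq:Delta}
\Delta_\Gamma=\sum_{(T,I)}t^{|T|}\rho^{-\ex(T,I)}\Bigl(\prod_{i\in I}\Lambda_i\Bigr)\sum_{T\subseteq\alpha\subseteq\Gamma}(-1)^{|\Gamma\setminus\alpha|}\chi_{T,I}(\alpha).
\end{equation}
In a nonzero term the vertices of $I$ are unplanted, and $\bd(T,I)\subseteq V(B)$. If $I=\emptyset$ then $1\in V(B)$. Hence $T\cap B=\emptyset$ and $I=(V(T)\cup\{1\})\setminus V(B)$.

Call an edge \emph{near} if it is among the first $R$ or the last $R$ edges of its line. A walk of length at most $R$ from a branch vertex uses no other edges of $\Gamma$. So the weight of a given piece inside $\alpha$ depends on $\alpha$ only through its near edges.

Now suppose $\alpha$ and $\alpha'$ have the same near edges and contain the same complete lines of $B$. The union of the pieces that fire for $\alpha$ has minimum degree at least two, so it consists of complete lines of $B$. These pieces therefore also fire for $\alpha'$. By symmetry the two anchored sets are equal.

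It follows that $\chi_{T,I}$ is a function of at most $(2R+1)m$ bits. There is one bit for each near edge. There is also one bit for each line of $B$, which records whether all its other edges are present. These bits involve disjoint sets of edges. Consequently the inner sum in~\eqref{eq:Delta} is at most $2^{(2R+1)m}$ in absolute value, and it vanishes unless every edge of
\[ X:=\Gamma\setminus(T\cup B) \]
is near. In particular at most $2^{(2R+1)m}$ pairs $(B,T)$ can ever occur. We call these pairs admissible.

Obtain the sub-piece $(K,I_K)$ from $(T,I)$ by repeatedly deleting interior vertices of degree one, other than vertex~1. This preserves the excess. Every boundary vertex of $K$ has two edges in $B$ and one in $K$, so it is a branch vertex. Hence $K$ is a union of lines. Put $W_K:=\bar w(K,I_K)$. By~\eqref{eq:B} and~\eqref{eq:light}, every nonzero term has $1\le C^m\,W_B^{\kappa-1}W_K^{\kappa-2}$. Cauchy--Schwarz now gives the pointwise bound
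\begin{equation}\label{eq:pointwise}
\Delta_\Gamma^2\le C^m\sum_{(B,T)\text{ admissible}}\theta^{V(B)}\,W_B^{\kappa-1}\cdot t^{2|T|}\rho^{-2\ex(T,I)}\Bigl(\prod_{i\in I}\Lambda_i^2\Bigr)W_K^{\kappa-2}.
\end{equation}

\emph{Step 4: Taking expectations.}
Multiply one term of~\eqref{eq:pointwise} by $n^{|\Gamma|}P^\Gamma$. When the term is nonzero, $nP_e=kp_1/\rho$ on $B$ and $nP_e=d$ on $T$. Let $V_0=V(\Gamma)\setminus(V(B)\cup I)$. For $e\in X$ we use $nP_e=d$ if $e$ has an unplanted endpoint in $V_0$, and $nP_e\le2d/\rho$ otherwise. The expectation then factors over the disjoint sets $V(B)$, $I$ and $V_0$.

By Lemma~\ref{lem:Lambda}(b), the contribution of $V(B)$ is
\[ \rho^{-\kappa(|B|-|V(B)|)}\prod_{\text{lines of }B}S_1(\text{length})\ \le\ C^m\zeta^{|B|}\rho^{-\kappa(|B|-|V(B)|)}. \]

Next consider $I$. Each edge of $T\setminus K$ comes with one deleted vertex, and together they give $dt^2\EE[\Lambda^2]\le\zeta$. Each branch vertex in $I_K$ gives $\EE[\Lambda^2]\le6$. So the contribution of $I$ is at most
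\[ 6^q\,\zeta^{|T\setminus K|}\rho^{-\kappa\,\ex(T,I)}\prod_{\text{lines of }K}S_2(\text{length})\ \le\ C^m\zeta^{|T|}\rho^{-\kappa\,\ex(T,I)}. \]

Finally consider $V_0$, and let $U\subseteq V_0$ be its set of unplanted vertices. Since $\Gamma$ is connected and $1\notin V_0$, at least $|U|$ edges meet $U$, and they all lie in $X$. In the same way $|X|\ge|V_0|$. Using $|X|\le2Rm$ and $\kappa\ge1$, the contribution of $V_0$ is at most
\[ \sum_{U\subseteq V_0}\rho^{|V_0|-|U|}\,(2d)^{|X|}\rho^{-(|X|-|U|)}\ \le\ C^m\zeta^{|X|}\rho^{-\kappa(|X|-|V_0|)}. \]

The three excesses add up to $|\Gamma|-|V(\Gamma)|=r-1$. Multiplying the three bounds and summing over admissible pairs proves the lemma.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The empty core has $\Delta_\Gamma=\rho\Lambda_1$, so it contributes at most $6\rho^2$ to the sum in~\eqref{eq:cores}.

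Fix $r\ge1$ and $q\le2r$, and let $m=r+q-1$. A core with these parameters is specified by a set of $q-1$ branch vertices besides vertex~1, and a set of $m$ lines. There are at most $q^2n^{\ell-1}$ choices for a line of length $\ell$. Therefore
\[ \sum_\Gamma\zeta^{|\Gamma|}n^{-|\Gamma|}\le\frac{n^{q-1}}{(q-1)!}\cdot\frac1{m!}\left(\frac{q^2}{n(1-\zeta)}\right)^m=\frac{q^{q-1}}{(q-1)!}\cdot\frac{q^m}{m!}\cdot\frac{q^r}{n^r(1-\zeta)^m}\le\left(\frac{Cr}{n}\right)^r, \]
where we used $q^j/j!\le e^q$. Now sum over $q$ and apply Lemma~\ref{lem:core}. Since $r\le|\Gamma|\le D$, the nonempty cores contribute at most
\[ \rho^\kappa\sum_{r=1}^D\left(\frac{Cr}{n\rho^\kappa}\right)^r\le\rho^\kappa, \]
provided $c$ is small enough.

Finally, $Dp_1\le c\,kp_1\rho^{\kappa-1}\le c\,S_1(1)\le1/2$ for small $c$, so $(1-p_1)^{-D}\le2$. By~\eqref{eq:cores}, we conclude that $\rho\,\Corr_{\le D}^2\le2(6\rho^2+\rho^\kappa)\le14\rho^\kappa$.
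\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:nonasymp} and~\ref{thm:poly}(a)]
Under the hypotheses of Theorem~\ref{thm:nonasymp} we have $\rho\le t\le1$ and $dt^2\le1/12\le1/(4e)$. So~\eqref{eq:standing} holds with $\zeta=1/2$. Take $\tau=t$, $h=1$, $R=0$ and $\varphi\equiv1$. Since $kp_1\le2a$,
\[ S_1(\ell)\le(2dt^\kappa)^\ell\le2^{-\ell},\qquad S_2(\ell)\le(6dt^\kappa)^\ell\le2^{-\ell}. \]
Proposition~\ref{prop:general} applies, and its constant is universal because $R=0$. Theorem~\ref{thm:poly}(a) follows by taking $\kappa$ slightly larger than $\mu/(\mu-\nu)\in(1,2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(a)]
Choose $\zeta_0\in[1/2,1)$ larger than both $\Phi(\kappa)$ and $ea^2/d$. Since $a>1$ we have $t<1/e$, so~\eqref{eq:standing} holds with $\zeta_0$ for large $n$. Let $\hat L$ be the function $L_R$ of Definition~\ref{def:phi}, evaluated on the shape of an auxiliary tree. Note that $\hat L\ge e^{-a}$.

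Fix $R$ and let $n\to\infty$, so that $\rho\to0$. The first $R$ levels of an auxiliary tree converge in total variation to those of $\TT_0$. By induction on $R$, every moment of $\hat L$ and of $\Lambda^{(R)}$ stays bounded. Hence $\|\Lambda^{(R)}-\hat L\|_2\to0$ and $\EE[\hat L^\kappa]\to\EE_{\TT_0}[L_R^\kappa]$. By Lemma~\ref{lem:Lambda}(a), $\|\Lambda-\hat L\|_2^2\le6\zeta_0^R+o(1)$.

Since $\hat L^{\kappa-2}\le e^a$, both $\EE[\Lambda\hat L^{\kappa-1}]$ and $\EE[\Lambda^2\hat L^{\kappa-2}]$ are within $O(\|\Lambda-\hat L\|_2)$ of $\EE[\hat L^\kappa]$. Also $kp_1\to a$ and $at^{\kappa-1}=dt^\kappa$. So we can fix $R$ such that, for all large $n$,
\begin{equation}\label{eq:onestep}
kp_1\,\EE[\Lambda\,(t\hat L)^{\kappa-1}]\le\zeta_0,\qquad dt^2\,\EE[\Lambda^2(t\hat L)^{\kappa-2}]\le\zeta_0,\qquad dt^2\,\EE[\Lambda^2]\le\zeta_0.
\end{equation}

Choose $h$ so that $\zeta:=2^{1/h}\zeta_0<1$. For a window, let $y$ be the product of $t\hat L$ over its $h$ trees. We take
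\[ \tau=1,\qquad \varphi=\min\{1,y\}^{1/h}\in[te^{-a},1]. \]
We have $\min\{1,y\}^{\kappa-1}\le y^{\kappa-1}$ and $\min\{1,y\}^{\kappa-2}\le1+y^{\kappa-2}$. So~\eqref{eq:onestep} gives, for one window,
\begin{equation}\label{eq:onewindow}
(kp_1)^h\,\EE\Bigl[\min\{1,y\}^{\kappa-1}\prod_{j\le h}\Lambda_j\Bigr]\le\zeta^h,\qquad (dt^2)^h\,\EE\Bigl[\min\{1,y\}^{\kappa-2}\prod_{j\le h}\Lambda_j^2\Bigr]\le\zeta^h.
\end{equation}

Split the windows of a path into $h$ classes, according to their starting position modulo $h$. The windows in one class are disjoint, and they cover all but at most $2h$ inner vertices. By the arithmetic--geometric mean inequality, for any real $z$,
\[ \varphi_\ell^{\,z}\le\frac1h\sum_{\text{classes}}\ \prod_{\text{windows in the class}}\min\{1,y\}^z. \]
Independence and~\eqref{eq:onewindow} now give $S_1(\ell),S_2(\ell)\le A\zeta^\ell$ for a constant $A$. Proposition~\ref{prop:general} completes the proof.
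\end{proof}

\section{Upper Bounds}\label{sec:upper}

Both algorithms enumerate sets of ``seeds'' and grow a candidate set from each one. We condition on $\theta$, and assume $|S|=(1+o(1))k$, which holds with high probability. We write $e(W)$ for the number of edges spanned by $W$.

\subsection{Bounded Degree}

We prove Theorem~\ref{thm:bounded}(b). Since $\Phi(\kappa)\ge dt^\kappa$ and $a>1$, we have $\kappa_*>1$. We may therefore assume $\delta<\gamma$. Put $\kappa=(1-\delta)/(1-\gamma)$, so that $1<\kappa<\kappa_*$ and $n^\delta=n\rho^\kappa$.

A \emph{rule} with parameters $H,N$ looks at a shape of depth $H$ and accepts some of its vertices at depth $H$. It accepts nothing if the shape has more than $N$ vertices. Let $A_0$ be the expected number of accepted vertices under $\TT_0$. Let $A_1$ be the expected number of accepted planted vertices under $\TT_1$.

\begin{lemma}\label{lem:rule}
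There is a rule with $A_1>1$ and $A_1^\kappa>A_0^{\kappa-1}$.
\end{lemma}

\begin{proof}
Let $\Phi_R(z)=dt^z\,\EE_{\TT_0}[L_R^z]$. This function is finite, smooth and log-convex, and for $z\ge1$ it increases with $R$ to $\Phi(z)$. By compactness there is $R\ge1$ with $\Phi_R>1$ on $[1,\kappa]$. Let $z_0$ minimize $\Phi_R$ on this interval. Let $\psi$ be the tangent line of $\log\Phi_R$ at $z_0$, and let $\sigma$ be its slope. Then $\psi\ge\psi(z_0)>0$ on $[1,\kappa]$.

Consider the path from the root to a vertex at depth $H$. At each vertex of the path at depth $0,\dots,H-R$, evaluate $tL_R$ on the tree that hangs off the path there. Let $y$ be the product of these values. Accept the end of the path if $|\log y-H\sigma|\le H^{2/3}$.

Under $\TT_0$ the expected number of such paths is $d^H$, and by the Mecke formula their hanging trees are independent with law $\TT_0$. Under $\TT_1$ the expected number of planted paths is $a^H$, and their hanging trees are independent with law $\TT_1$. Since $L_R$ is a likelihood ratio,
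\[ A_0=d^H\,\EE[\one_{\mathrm{accept}}],\qquad A_1=t^{R-1}d^H\,\EE[y\,\one_{\mathrm{accept}}], \]
where the expectations are over independent $\TT_0$ trees.

Tilt the law of each tree by $L_R^{z_0}$. Then $\log(tL_R)$ has mean $\sigma$ and finite variance, so the acceptance probability tends to one as $H\to\infty$. Undoing the tilt gives $d^H\EE[y^z\one_{\mathrm{accept}}]=\exp(H\psi(z)+o(H))$ for each fixed $z$. Because $\psi$ is affine, we obtain
\[ A_1=\exp(H\psi(1)+o(H)),\qquad A_1^\kappa/A_0^{\kappa-1}=\exp(H\psi(\kappa)+o(H)). \]
Both exceed one for large $H$. Taking $N$ large preserves these strict inequalities.
\end{proof}

Fix such a rule and let $\bar A=\max\{A_0,A_1\}$. Choose $\eps>0$ so small that $A_1-2\eps>1$ and
\[ \varrho:=\frac{\log(\bar A+2\eps)}{\log(A_1-2\eps)}<\frac{\kappa}{\kappa-1}. \]
Let $s=\lceil s_0n^\delta\rceil$ for a large constant $s_0$. Then $k/s\le\rho^{1-\kappa}$ and $0<(\kappa-1)(\varrho-1)<1$. So for some constant $\xi>0$,
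\begin{equation}\label{eq:size}
s\,(k/s)^\varrho=k\,(k/s)^{\varrho-1}\le n^{1-2\xi}.
\end{equation}

\paragraph{The algorithm.}
Let $\eta>0$ be a small constant and put $c=\eta^2/6$. Set aside each edge independently with probability $\eta$. For every set of $s$ vertices, run the following search on the remaining edges.

The $s$ vertices form generation zero and are marked as visited. Process the vertices of the current generation one at a time. To process a vertex, run a breadth-first search from it to depth $H$ through unvisited vertices, marking them as visited. Abandon this search as soon as its tree has more than $N$ vertices. The vertices accepted by the rule join the next generation. Stop when a generation is empty, or when more than $n^{1-\xi}$ vertices have been visited.

Among the subsets $W$ of the visited set, maximize the score $e(W)-(1+2c)|W|$, counting all edges of $Y$. This is a minimum cut computation~\cite{Gol84}. Output the set $\hat S$ with the highest score over all seed sets. The running time is $n^{s+O(1)}$.

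\begin{proof}[Proof of Theorem~\ref{thm:bounded}(b)]
Consider the run whose seeds are the first $s$ planted vertices. We follow it until more than $\eta k$ planted vertices have been visited, or until it stops.

No pair of vertices is examined twice. So during this period, given the past, the labeled tree found from a vertex is within $O(\eta)+o(1)$ in total variation of $\TT_1$ or $\TT_0$, according to the label of that vertex. Here the trees are truncated at depth $H$ and size $N$. For $\eta$ small enough we get the following bounds on conditional expectations:
\begin{itemize}
\item A planted vertex produces between $A_1-\eps$ and $A_1+\eps$ accepted planted vertices, and at most $N$ accepted vertices in all.
\item An unplanted vertex produces at most $A_0+\eps$ accepted vertices, of which $O(\rho)$ are planted.
\end{itemize}

Let $x_g$ and $x'_g$ count the planted and unplanted vertices placed in generation $g$ during this period. By Chebyshev's inequality for martingales, the conditional probability that generation $g$ is fully processed and yet $x_{g+1}<(A_1-2\eps)x_g$ is at most $N^2/(\eps^2x_g)$. Summing over the first such $g$, the probability that this ever happens is $O(1/s)$. If it never happens, the period ends by the first generation $g_*$ with $s(A_1-2\eps)^{g_*}\ge k$, and no earlier generation is empty.

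On the other hand, $\EE[x_g+(\eps/N)x_g']\le s(\bar A+2\eps)^g$ by induction on $g$. By~\eqref{eq:size}, the expected number of vertices visited up to generation $g_*$ is $O(n^{1-2\xi})$. Thus with probability $1-O(1/s)-o(1)$, the period ends because the set $U$ of visited planted vertices has size greater than $\eta k$.

Apart from the $s=o(k)$ seeds, each vertex of $U$ has a parent in the search. The expected number of these parents that are unplanted is $O(\rho n^{1-\xi})=o(k)$. So with high probability $U$ spans at least $|U|-o(k)$ search edges. Given the edges that were not set aside, each other pair in $U$ is independently a set-aside edge with probability at least $\eta p_1$. With high probability this adds at least $(1-o(1))\,a\eta^2|U|/2$ edges. Since $a>1$, we get $e(U)\ge(1+3c)|U|$. Hence $\hat S$ has score at least $c\eta k$.

It remains to show that any set with a high score is correlated with $S$. We use two facts, each of which holds with high probability.
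\begin{itemize}
\item Every set of $w\le2n^{1-\xi}$ vertices spans at most $(1+c)w$ edges that are not inside $S$. Indeed, the expected number of exceptions of size $w$ is at most $(en/w)^w(ewp_0)^{(1+c)w}=\bigl(O(w/n)^c\bigr)^w$.
\item Every set of $w$ planted vertices spans at most $Cw$ edges, for a large constant $C$. Indeed, the expected number of exceptions is at most $(e|S|/w)^w(ewp_1/C)^{Cw}\le(w/(2|S|))^w$.
\end{itemize}
Applying both to $\hat S$ gives
\[ c\eta k\le e(\hat S)-(1+2c)|\hat S|\le C|\hat S\cap S|-c|\hat S|. \]
This is weak recovery. The success probability exceeds $0.99$ once $s_0$ is large.
\end{proof}

\subsection{Location of the Threshold}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
We first show that $\Phi(z)$ increases with $a$ for each $z\ge1$, strictly where it is finite. Let $a'<a$. Keep each child of the root with probability $a'/a$, apply the same operation recursively to the kept subtrees, and add $\mathrm{Poi}(d(1-a'/a))$ fresh $\TT_0$ subtrees. This preserves $\TT_0$, and it turns $\TT_1$ with parameter $a$ into $\TT_1$ with parameter $a'$. By data processing, $\EE[L_R^z]$ is nondecreasing in $a$. The factor $dt^z$ is strictly increasing.

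Next take $a=\sqrt{d/e}$, so that $dt^2=1/e$ and $t\le e^{-3}$. Then $\EE[L_R^2]$ increases to $e$, and $\Phi(2)=1$. The third moments satisfy
\[ \EE[L_{R+1}^3]=\exp\bigl(3dt^2\,\EE[L_R^2]+dt^3\,\EE[L_R^3]\bigr). \]
Since $dt^3\le e^{-4}$, induction gives $\EE[L_R^3]\le e^4$. Thus $\Phi(3)\le1=\Phi(2)$. As $L$ is not constant, $\Phi$ is strictly log-convex on $[1,3]$. Hence $\Phi>1$ on $[1,2)$.

For $a>\sqrt{d/e}$, monotonicity gives $\Phi>1$ on $[1,2)$. The second moments now diverge, so $\Phi=\infty$ on $[2,\infty)$ and $\kappa_*=\infty$. For $1<a<\sqrt{d/e}$ we have $\kappa_*<2$. With Theorem~\ref{thm:bounded}, this settles the case $\gamma\ge1/2$.

Now let $\gamma<1/2$, so that $\kappa=1/(1-\gamma)<2$. We have just seen that $\Phi(\kappa)>1$ at $a=\sqrt{d/e}$. The same holds at $a=d^\gamma$, because there $dt^\kappa=1$ and $\EE[L_1^\kappa]>1$. As a supremum of continuous functions, $\Phi(\kappa)$ is lower semicontinuous in $a$. Hence $a_*<\min\{d^\gamma,\sqrt{d/e}\}$. For $a<(d/e)^\gamma$, H\"older's inequality gives $\EE[L^\kappa]\le\EE[L^2]^{\kappa-1}\le e^{\kappa-1}$, and so $\Phi(\kappa)<1$. Thus $a_*\ge(d/e)^\gamma$.

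If $1<a<a_*$, then $\Phi(\kappa)<1$, so $\kappa_*<\kappa$ and $\delta_*>0$. If $a_*<a<\sqrt{d/e}$, then $\Phi(\kappa)>1$, so $\kappa_*>\kappa$. If $a\ge\sqrt{d/e}$, then $\kappa_*\ge2>\kappa$. In the last two cases $\delta_*<0$. Theorem~\ref{thm:bounded} gives both claims.
\end{proof}

\subsection{Growing Degree}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
The hypotheses give $\max\{\delta_*,0\}<\min\{\gamma,1-\mu\}$, so we may assume $\delta<\min\{\gamma,1-\mu\}$. The condition $\delta>\delta_*$ is equivalent to $\mu/(1-\delta)<\nu/(\gamma-\delta)$. Choose a fraction $m/j<1$, in lowest terms, strictly between these two numbers. Put
\[ s=\lceil n^\delta\rceil,\qquad N_0=n/s,\qquad N_1=k/s. \]
Choose $\eps>0$ so small that $m/j-\eps>\mu/(1-\delta)$ and $N_1^{f}\le N_0^{f-j\eps}$ for all $f\in[1/j,1]$.

By deleting edges at random and then adding edges at random, the algorithm can lower $a$ and raise $d$. We may therefore assume that
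\[ sp_0=\Theta\bigl(N_0^{m/j-\eps-1}\bigr),\qquad sp_1=\Theta\bigl(N_1^{m/j-1}\bigr). \]
Both $a$ and $p_1/p_0$ still grow polynomially. Split the vertices at random into a large constant number of equal parts. Reserve one part for seeds, and another part $V_*$ for the output.

Let $f_i$ be the fractional part of $im/j$, and let $U_0$ be a set of $s$ planted seeds. For $i=1,\dots,j-1$, define $U_i$ as follows.
\begin{itemize}
\item If $f_i=f_{i-1}+m/j$, let $U_i$ be the set of neighbors of $U_{i-1}$ in an unused part.
\item If $f_i=f_{i-1}+m/j-1$, take $s$ unused planted seeds, and let $U_i$ be the set of vertices in $U_{i-1}$ adjacent to at least one of them.
\end{itemize}
We claim that with high probability, for all $i<j$,
\[ |U_i\cap S|=\Theta\bigl(sN_1^{f_i}\bigr),\qquad |U_i|=\Theta\bigl(sN_0^{f_i-i\eps}\bigr). \]
This follows by induction, since each step examines new pairs. In a step of the first kind, an unplanted vertex joins with probability $\Theta(N_0^{f_i-i\eps-1})$, and a planted vertex joins with probability $\Theta(N_1^{f_i-1})$. In a step of the second kind, the survival probabilities are $\Theta(sp_0)$ and $\Theta(sp_1)$. As $f_i\ge1/j$ for $1\le i<j$, the expected counts are polynomially large, and Chernoff's bound applies. The choice of $\eps$ ensures that the planted count is at most of the order of the unplanted count.

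We have $f_{j-1}=1-m/j$. So a planted vertex of $V_*$ has a neighbor in $U_{j-1}$ with probability $\Omega(1)$, while an unplanted vertex has one with probability $O(N_0^{-j\eps})$. Repeat the construction a large constant number of times with fresh parts and seeds, and intersect the resulting neighborhoods in $V_*$. With high probability the intersection consists of $\Omega(k)$ planted vertices and no others. No pair inside $V_*$ has been examined, so it spans $\Omega(ka)$ edges with high probability.

The algorithm tries all $n^{O(s)}$ choices of seeds. Among the resulting sets of size at most $2k$, it outputs a set $\hat S$ that spans the most edges. By a union bound, with high probability every set of at most $2k$ vertices spans $O(k\log n+k^2p_0)=o(ka)$ edges that are not inside $S$. All degrees inside $S$ are $O(a)$ with high probability. Since $e(\hat S)=\Omega(ka)$, it follows that $|\hat S\cap S|=\Omega(k)$.
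\end{proof}

\begin{thebibliography}{BCCFV10}
\addcontentsline{toc}{section}{References}

\bibitem[BCCFV10]{BCCFV10} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In \emph{STOC}, 2010.

\bibitem[CGV25]{CGV25} A.~Carpentier, C.~Giraud, and N.~Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. Preprint, 2025.

\bibitem[CMSW25]{CMSW25} B.~Chin, E.~Mossel, Y.~Sohn, and A.~S. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. In \emph{COLT}, 2025.

\bibitem[DKWB24]{DKWB24} Y.~Ding, D.~Kunisky, A.~S. Wein, and A.~S. Bandeira. Subexponential-time algorithms for sparse PCA. \emph{Foundations of Computational Mathematics}, 2024.

\bibitem[DM15]{DM15} Y.~Deshpande and A.~Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. \emph{Foundations of Computational Mathematics}, 2015.

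\bibitem[DMW25]{DMW25} A.~Dhawan, C.~Mao, and A.~S. Wein. Detection of dense subhypergraphs by low-degree polynomials. \emph{Random Structures \& Algorithms}, 2025.

\bibitem[FJSW26]{FJSW26} D.~Fu, C.~Jones, Y.~Sohn, and A.~S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.

\bibitem[FS26]{FS26} D.~Fu and Y.~Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

\bibitem[Gol84]{Gol84} A.~V. Goldberg. Finding a maximum density subgraph. Technical report, University of California, Berkeley, 1984.

\bibitem[Hop18]{Hop18} S.~B. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.

\bibitem[HWX18]{HWX18} B.~Hajek, Y.~Wu, and J.~Xu. Recovering a hidden community beyond the Kesten--Stigum threshold in $O(|E|\log^*|V|)$ time. \emph{Journal of Applied Probability}, 2018. arXiv:1510.02786.

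\bibitem[Li26]{Li26} Z.~Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.

\bibitem[LP11]{LP11} G.~Last and M.~D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probability Theory and Related Fields}, 2011.

\bibitem[Mon15]{Mon15} A.~Montanari. Finding one community in a sparse graph. \emph{Journal of Statistical Physics}, 2015. arXiv:1502.05680.

\bibitem[SS88]{SS88} S.~Shelah and J.~Spencer. Zero-one laws for sparse random graphs. \emph{Journal of the American Mathematical Society}, 1988.

\bibitem[SW22]{SW22} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 2022.

\bibitem[SW25]{SW25} Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In \emph{STOC}, 2025.

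\bibitem[Wei25]{Wei25} A.~S. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748, 2025.

\end{thebibliography}

\end{document}
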